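# On Skipping in Preference-based Linear Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based linear contextual bandits with knapsacks (PbLinCBwK), the learner may skip a round to save budget. A duel shows which of two actions is better, but not whether either is worth its cost. We ask how much extra budget replaces this missing information. The learner has budget $\alpha B$, cannot compare an action with skipping, and competes with the fully informed optimum for budget $B$. Suppose $B=\Theta(T)$ and $k$ of the $d$ reward directions are invisible to duels. We prove that the minimax regret is $\Theta(T)$ for $\alpha<k+1$, $\tilde\Theta(T^{2/3})$ for $k+1\le\alpha<d$, and $\tilde\Theta(\sqrt T)$ for $\alpha\ge d$. The last upper bound needs no identifiability or coverage condition. The algorithm decides when to skip from a guess of the rewards that need not converge to the truth, and a centroid inequality shows that the extra budget pays for the error in the guess.

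## 1 Introduction

Bandits with knapsacks model sequential decisions under a budget. When the budget is scarce, a central decision is which rounds to pass over, so the standard model includes a null action with no reward and no cost (Badanidiyuru et al., 2018). Liu (2025) introduced PbLinCBwK, where the learner plays two actions, pays for both, and learns about rewards from a Bradley–Terry comparison. That paper assumes that rounds can be skipped and gives $\tilde O(\sqrt T)$ regret bounds.

However, its benchmark and algorithms select two members of the action set in every round. The guarantee therefore covers skipping only if the null action can itself enter a duel. Such a duel measures an absolute reward, which is the feedback that preference learning is meant to avoid. A moderator who ranks two reviews does not report whether the item deserved moderation.

The distinction matters even without contexts. Let two arms cost $\epsilon<1/2$ and $1$, let $B=2\epsilon T$, and let the rewards be either $(0,\frac12)$ or $(\frac12,1)$. Duels have the same law in both cases. The first optimum buys only the expensive arm and skips the other rounds, while the second always plays the cheap arm. Suppose a learner fills fractions $p_1,p_2$ of its $2T$ slots with the two arms. Matching both optima requires $p_2\ge\epsilon$ and $p_1+2p_2\ge1$, which takes $2-2\epsilon$ times the budget. This suggests the following question.

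*How much more budget does a learner that can only compare need, in order to match one that knows when to skip?*

### Main Contributions

We find the exact thresholds for the budget multiplier $\alpha$. Let $k$ be the number of directions of the reward parameter that no duel detects. For fixed $d$ and $B=\Theta(T)$, the minimax regret is as follows (Corollary 1).

| Budget multiplier | Minimax regret |
|---|---|
| $1\le\alpha<k+1$ | $\Theta(T)$ |
| $k+1\le\alpha<d$ | $\tilde\Theta(T^{2/3})$ |
| $\alpha\ge d$ | $\tilde\Theta(\sqrt T)$ |

This has three consequences. i) Each invisible direction costs one extra copy of the budget, whatever the numbers of contexts and actions. In the multi-armed case, doubling the budget is necessary and sufficient for sublinear regret. ii) Without extra budget, $\sqrt T$ regret is impossible even when duels identify the whole parameter under a well-conditioned design. iii) With $d$ times the budget, $\tilde O(\sqrt T)$ regret is possible on every instance.

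The upper bounds recover the full optimal reward. This does not follow from scaling up an approximately optimal policy, because a context can be served only once per arrival and more budget may force a change of action.

### Related Work

With value feedback, linear contextual bandits with knapsacks admit $\tilde O(\sqrt T)$ regret at $\alpha=1$ (Agrawal and Devanur, 2016). The closest work is Liu (2025), from which we take the model and the virtual queue with its budget-aware scaling. Our duel rule is the symmetric optimistic rule of Di et al. (2024), which Liu also uses. Deb et al. (2024) study dueling bandits with knapsacks under Borda and Condorcet scores. These scores are functions of the comparison probabilities, so they have no hidden level.

It is well known that comparisons miss a common shift of the rewards. Deb et al. (2026) show that this defeats a particular safety test for conservative bandits, and they adopt a shift-invariant constraint. Rho and Lee (2025) add an outside option to the labels, and Whitfill and Slocum (2025) collect cardinal feedback. We keep both the objective and the feedback, and determine the budget that closes the gap. To our knowledge, this has not been done before.

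Exchanging resources for information goes back to Sleator and Tarjan (1985) and Bulow and Klemperer (1996). The three rates, and the use of costly informative actions to force $T^{2/3}$, are familiar from partial monitoring (Bartók et al., 2014). Lemma 6 is a form of the classical Minkowski–Radon centroid inequality; see Matsumoto and Kimura (2018) for a similar dual form.

## 2 PbLinCBwK with Skipping

In round $t\in[T]$, a context $c_t$ is drawn independently from an unknown distribution on a countable set $\mathcal C$. The action set $\mathcal A$ is finite, and the feature maps $\phi,\psi:\mathcal C\times\mathcal A\to\mathbb R^d$ are known. Write $r_\theta=\langle\theta,\phi\rangle$. The mean reward is $r=r_{\theta^*}$ and the mean cost is $w=\langle\omega^*,\psi\rangle$, with $\theta^*,\omega^*$ unknown. Let $\phi^-(c,x,y)=\phi(c,x)-\phi(c,y)$.

After seeing $c_t$, the learner skips or plays a duel $(x_t,y_t)\in\mathcal A^2$. A skip gives no reward, cost or feedback. A duel earns the unobserved reward $r_t=r(c_t,x_t)+r(c_t,y_t)$. The learner pays and observes a noisy cost for each of the two actions. It also observes a Bernoulli label $o_t$ with mean $\sigma(r(c_t,x_t)-r(c_t,y_t))$, where $\sigma(z)=1/(1+e^{-z})$.

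**Assumption 1.** *We have $\|\phi\|,\|\psi\|\le1$ and $r,w\in[0,1]$ on $\mathcal C\times\mathcal A$, and $\|\theta^*\|,\|\omega^*\|\le d$. Each cost noise is zero-mean and 1-subGaussian given everything that precedes it.*

Let $d,T\ge2$, $0<B\le2T$ and $b=B/T$. The benchmark is the offline program of Liu (2025), with skipping allowed:
$$\nu^*=\max_{\pi\ge0}\Big\{2\,\mathbb E_c\sum_a\pi(c,a)r(c,a):\ 2\,\mathbb E_c\sum_a\pi(c,a)w(c,a)\le b,\ \ \sum_a\pi(c,a)\le1\ \ \forall c\Big\}.\tag{1}$$

The learner has budget $\alpha B$. Let $\tau$ be the first round in which its total cost exceeds $\alpha B$, or $T$ if there is none. Play ends at $\tau$, and a round that overdraws the budget earns nothing. Define
$$\mathrm{Regret}_\alpha(T)=T\nu^*-\mathbb E[\text{total reward earned}],\qquad Z=T\nu^*/B.$$
We take $1\le\alpha\le d+1$, since for larger $\alpha$ one can run the algorithm for $d+1$.

**Invisible directions:** Let $\Gamma=\mathbb E[\phi^-(c,x,y)\phi^-(c,x,y)^\top]$, with $x,y$ independent and uniform on $\mathcal A$. Let $\gamma_1\le\dots\le\gamma_d$ be its eigenvalues. Moving $\theta^*$ along $\ker\Gamma$ changes no comparison probability. Thus $\gamma_{k+1}>0$ means that at most $k$ directions are invisible.

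## 3 Algorithm Design

We start from weak duality for (1). For every price $\lambda\ge0$,
$$\nu^*\le\lambda b+2\,\mathbb E_c\max_a\big(r(c,a)-\lambda w(c,a)\big)_+.\tag{2}$$
Suppose a guess $\bar r$ satisfies $r\le\rho\bar r$, and the learner skips whenever $\bar r\le\lambda w$ for all actions. Then skipped contexts contribute nothing to (2) at the price $\rho\lambda$. In exchange, the first term becomes $\rho\lambda b$, which spending $\alpha b$ at price $\lambda$ can cover if $\rho\le\alpha$. We construct a factor $\rho(\theta)$ that is affine in $\theta$ and at most $\alpha$ at the guess. Online linear optimization over the guess then transfers the accounting to $\theta^*$.

**Parameter Estimation:** Let $\Theta$ and $\Omega$ be the compact convex sets of reward and cost parameters allowed by Assumption 1. Let $\hat\theta_t\in\Theta$ and $\hat\omega_t\in\Omega$ be least-squares fits of $\sigma(\langle\theta,\phi^-\rangle)$ to the past labels and of $\langle\omega,\psi\rangle$ to the past costs. Put
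$$\Sigma_t=d^{-2}I+\sum\phi^-\phi^{-\top},\qquad\Psi_t=d^{-2}I+\sum\psi\psi^\top,$$
summing over the duels and the actions played before round $t$, respectively. Let $L=\log(dT)$ and $\beta=C_0\sqrt{dL}\ge2$, for a large absolute constant $C_0$.

**Lemma 1.** *Let $\mathcal E_t$ be the event that $\|\hat\theta_u-\theta^*\|_{\Sigma_u}\le\beta$ and $\|\hat\omega_u-\omega^*\|_{\Psi_u}\le\beta$ for all $u\le t$. Then $\mathbb P(\mathcal E_T)\ge1-1/T$.*

The proof is in Appendix E. Define
$$\tilde w_t=\big(\langle\hat\omega_t,\psi\rangle-\beta\|\psi\|_{\Psi_t^{-1}}\big)_+,\qquad\Theta_t=\{\theta\in\Theta:\|\theta-\hat\theta_u\|_{\Sigma_u}\le2\beta\ \ \forall u\le t\}.$$
The $\Sigma_t$-diameter of $\Theta_t$ is at most $D:=4\beta$.

**Reward Guess:** Let $\bar\theta_t$ be the mean of the distribution $P_t$ on $\Theta_t$ with density proportional to $\exp(\eta\sum_{u<t}H_u(\theta))$. Here $\eta=1/(24\sqrt T)$, the affine functions $H_u$ are defined in (5), and volume is measured in the span of $\Theta$. The point $\bar\theta_t$ lies in the relative interior of $\Theta_t$. If $\Theta_t$ has zero volume, the learner skips all remaining rounds after the warm-up. Appendix C shows that this does not happen on $\mathcal E_t$.

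**Definition 1.** *A certificate of radius $R\ge D$ in round $t$ consists of affine functions $\rho,s$ on $\Theta_t$ and a number $\varepsilon\in[0,1]$. It must satisfy $\rho(\bar\theta_t)\le\alpha$, $s(\bar\theta_t)=1$, and the following for every $\theta\in\Theta_t$.*

*(C1) $\rho(\theta)\ge0$, $\ 0\le s(\theta)\le2$, and $r_\theta\le\rho(\theta)(r_{\bar\theta_t}+\varepsilon)$ on $\mathcal C\times\mathcal A$.*

*(C2) For $m=\min\{\rho(\theta),s(\theta)\}$, we have $\|\theta-m\bar\theta_t\|_{\Sigma_t}\le mR$. Moreover, $m=s(\theta)$ or $\|\bar\theta_t\|_{\Sigma_t}\le R$.*

Condition (C1) justifies skipping. Condition (C2) lets the duels tolerate an error in the scale of the guess, which is what lowers the second threshold from $d+1$ to $d$.

**Lemma 2.** *(a) Let $j=\lfloor\alpha\rfloor-1$. There is a certificate of radius $D$ with $\varepsilon=0$ if $j=d$, and with $\varepsilon=\min\{1,D/\sqrt{\Lambda_t}\}$ otherwise. Here $\Lambda_t$ is the $(j+1)$-th smallest eigenvalue of $\Sigma_t$.*

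*(b) If $\alpha\ge d$, there is a certificate of radius $13dD$ with $\varepsilon=0$.*

The constructions are in Appendix A.

---

**Algorithm 1: Certified Skipping with Optimistic Duels**

**Initialization:** radius $R$, warm-up length $n$, $Q_1=0$ and $V=\alpha b\sqrt T$.

**For** $t=1,\dots,T$:

1. **Guess and Price.** Compute $\bar\theta_t$, a certificate $(\rho_t,s_t,\varepsilon_t)$ and $\lambda_t=Q_t/V$. Then observe $c_t$. Set the guess $\bar r_t(a)=r_{\bar\theta_t}(c_t,a)+\varepsilon_t$ and the charge $g_t(a)=\lambda_t\tilde w_t(c_t,a)$.
2. **Warm-up.** If $t\le n$, play a uniformly random duel and go to Step 5.
3. **Skipping.** If $\bar r_t(a)\le g_t(a)$ for all $a$, skip and go to Step 5. Otherwise, let $a_t$ have the *smallest charge* among the actions with $\bar r_t(a)>g_t(a)$.
4. **Duel Actions.** Play
$$(x_t,y_t)\in\arg\max_{x,y}\ (\bar r_t-g_t)(x)+(\bar r_t-g_t)(y)+R\|\phi^-(c_t,x,y)\|_{\Sigma_t^{-1}}.\tag{3}$$
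5. **Updates.** Apply (4) and (5).

---

**Budget Pacing:** Let $W_t=R\|\phi^-(c_t,x_t,y_t)\|_{\Sigma_t^{-1}}$. A round is *regular* if it reaches Step 4 and $W_t\le1$. Every other round with a duel is *exploratory*. In a regular round, put
$$U_t=\tilde w_t(c_t,x_t)+\tilde w_t(c_t,y_t),\qquad q_t=\frac{g_t(a_t)}{\bar r_t(a_t)}\in[0,1),\qquad h_t=\lambda_tU_t-2g_t(a_t).$$
In all other rounds, put $U_t=q_t=h_t=0$. The updates are
$$Q_{t+1}=\min\{2\sqrt T,\ (Q_t+U_t-\alpha b)_+\},\tag{4}$$
$$H_t(\theta)=\lambda_tb\,\rho_t(\theta)-2q_t\,r_\theta(c_t,a_t)-h_t\,s_t(\theta).\tag{5}$$
The function $H_t(\theta)$ measures how far round $t$ falls behind the dual bound if $\theta$ is true. The guess therefore moves toward parameters that have been served poorly.

## 4 Main Results

**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following guarantees.*

*(i) Let $\alpha<d+1$ and $\gamma=\gamma_{\lfloor\alpha\rfloor}>0$. With the certificates of Lemma 2(a) and $n=\lceil T^{2/3}\rceil$,*
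$$\mathrm{Regret}_\alpha(T)=O\Big(\big(1+Z+\sqrt{dL/\gamma}\big)T^{2/3}+(1+Z)\,dL\sqrt T\Big).$$

*(ii) Let $\alpha\ge d$. With Lemma 2(b) and $n=0$, $\ \mathrm{Regret}_\alpha(T)=O\big((d+Z)\,dL\sqrt T\big)$.*

*(iii) Let $\alpha=d+1$. With Lemma 2(a) and $n=0$, $\ \mathrm{Regret}_\alpha(T)=O\big((d+Z)L\sqrt T\big)$.*

The algorithm needs no knowledge of $\nu^*$, $\Gamma$ or the context distribution. Part (i) says that a multiplier $\alpha$ lets the learner ignore the $\lfloor\alpha\rfloor-1$ worst-observed directions. The next theorem shows that neither threshold can be lowered.

**Theorem 2.** *Let $0\le k<d$. For every algorithm, each bound below holds on some instance satisfying Assumption 1 with two actions, $B\ge T/d$ and $\gamma_{k+1}\ge1/(4d)$. The costs can be noiseless, and the costs and context distribution can be revealed to the learner.*

*(i) If $\alpha<k+1$, then $\mathrm{Regret}_\alpha(T)\ge\frac{k+1-\alpha}{(k+1)^2}\,T$.*

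*(ii) If $\alpha<d$, then $\mathrm{Regret}_\alpha(T)\ge\frac{31}{32}\big(\frac{d-\alpha}{d^2}\big)^{4/3}T^{2/3}$.*

*(iii) For every $\alpha$, $\mathrm{Regret}_\alpha(T)\ge\sqrt T/8$.*

Since $B\ge T/d$ implies $Z\le2d$, the two theorems give the classification.

**Corollary 1.** *Fix $d\ge2$, $0\le k<d$ and $\alpha\ge1$. Over instances with $B\ge T/d$ and $\gamma_{k+1}\ge1/(4d)$, the minimax regret is $\Theta(T)$ if $\alpha<k+1$, $\tilde\Theta(T^{2/3})$ if $k+1\le\alpha<d$, and $\tilde\Theta(\sqrt T)$ if $\alpha\ge d$.*

For a multi-armed bandit with $d$ arms and one-hot features, $\gamma_1=0$ and $\gamma_2=2/d$. Hence $\alpha=2$ gives sublinear regret for any number of arms, and the example in Section 1 rules out every smaller multiplier.

## 5 Proof of Theorem 1

If $\alpha B<\sqrt T$, the regret is at most $T\nu^*=ZB\le Z\sqrt T/\alpha$. We may therefore assume $V\ge1$. The algorithm does not use $\tau$, so for the analysis we let it continue until $T$. Write
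$$G=n+R\sqrt{dTL},$$
and note that $dL\sqrt T=O(G)$. Let $\tau'$ be the last $t\le\tau$ for which $\mathcal E_t$ holds, or $0$ if there is none. The event $\{t\le\tau'\}$ is determined before $c_t$ is drawn.

### 5.1 Regret Decomposition

On $\mathcal E_t$, we have $\theta^*\in\Theta_t$ and $\tilde w_t\le w$. Define
$$Y_t=\lambda_tb\,\rho_t(\theta^*)+2\max_a\big(r(c_t,a)-\rho_t(\theta^*)g_t(a)\big)_+.$$
The price $\lambda_t\rho_t(\theta^*)\ge0$ is fixed before $c_t$ is drawn. By (2), the conditional expectation of $Y_t$ is at least $\nu^*$ on $\mathcal E_t$. With $r_t=0$ for a skip, this gives
$$\mathrm{Regret}_\alpha(T)\le2+\mathbb E\sum_{t\le\tau'}(Y_t-r_t)+\nu^*\,\mathbb E[T-\tau'].\tag{6}$$
The constant accounts for a forfeited last round. The other two terms are the regret before and after stopping.

### 5.2 Regret Before Stopping

The key lemma bounds the loss of one round by an affine function of $\theta^*$. Let $\xi_t$ equal $4W_t$ in a regular round, $2$ in an exploratory round and $0$ in a skipped round.

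**Lemma 3.** *On $\mathcal E_t$,*
$$Y_t-r_t\le H_t(\theta^*)+\xi_t\qquad\text{and}\qquad H_t(\bar\theta_t)\le\lambda_t(\alpha b-U_t)+2q_t\varepsilon_t.$$

The factor $\rho_t(\theta^*)$ can be very large in a single round. The next lemma holds nevertheless, because $H_t$ is bounded below and $P_t$ is log-concave.

**Lemma 4.** *On $\mathcal E_t$, $\ \sum_{u\le t}\big(H_u(\theta^*)-H_u(\bar\theta_u)\big)\le CdL\sqrt T$ for an absolute constant $C$.*

The proofs are in Appendices B and C. By Lemma 8 and Cauchy–Schwarz, the sum of $\min\{1,W_t\}$ over all duels is $O(R\sqrt{dTL})$. Hence $\sum_t\xi_t$ and the number of exploratory rounds are both $O(G)$. It follows that
$$\sum_{t\le\tau'}(Y_t-r_t)\le\sum_{t\le\tau'}\lambda_t(\alpha b-U_t)+2\sum_{n<t\le\tau'}\varepsilon_t+O(G).\tag{7}$$

### 5.3 Regret After Stopping

An early stop means that the learner spent ahead of schedule. A Lyapunov argument, given in Appendix D, shows that the first sum on the right of (7) then cancels the lost rounds.

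**Lemma 5.** $\ \mathbb E\big[\nu^*(T-\tau')+\sum_{t\le\tau'}\lambda_t(\alpha b-U_t)\big]\le O\big((1+Z/\alpha)G\big)$.

**Proving Theorem 1:** Equations (6) and (7) and Lemma 5 give
$$\mathrm{Regret}_\alpha(T)\le O\big((1+Z/\alpha)G\big)+2\,\mathbb E\sum_{n<t\le\tau'}\varepsilon_t.\tag{8}$$
Parts (ii) and (iii) follow, since $\varepsilon_t=0$ and $G$ is $O(d^2L\sqrt T)$ and $O(dL\sqrt T)$, respectively.

For (i), let $j=\lfloor\alpha\rfloor-1$. Restrict the $n$ independent warm-up matrices $\phi^-\phi^{-\top}$ to the span of the top $d-j$ eigenvectors of $\Gamma$. By Lemma 10 and the Courant–Fischer theorem, $\Lambda_t\ge n\gamma/2$ for all $t>n$, except with probability $de^{-n\gamma/32}$. If $n\gamma\ge32L$, this probability is at most $1/T$. Otherwise $D\sqrt{2/(n\gamma)}\ge1\ge\varepsilon_t$. In both cases, the expected sum in (8) is at most
$$TD\sqrt{2/(n\gamma)}+1=O\big(\sqrt{dL/\gamma}\;T^{2/3}\big).\qquad\blacksquare$$

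## 6 Proof of Theorem 2

We use two kinds of context. In an *offer* $v$, both actions have feature $v$ and cost $1$, so the label is a fair coin. In a *probe* $v$, the actions have features $v$ and $0$ and cost nothing. These costs are linear, with $\psi=w\mathbf e_1$ and $\omega^*=\mathbf e_1$. A probe of probability $p$ contributes $\frac p2vv^\top$ to $\Gamma$.

The learner can earn reward from at most $\alpha B/2$ offers. We also use that the KL divergence between Bernoulli laws with means $\sigma(z)$ and $\sigma(z')$ is at most $(z-z')^2/8$, which follows from $\dot\sigma\le1/4$.

**Part (i).** Let $K=k+1$ and $B=T/K$. The offers $\mathbf e_1,\dots,\mathbf e_K$ each have probability $1/(2K)$. The $d-k$ probes $(\mathbf e_1+\dots+\mathbf e_K)/\sqrt K,\ \mathbf e_{K+1},\dots,\mathbf e_d$ share the remaining probability equally. Then $\gamma_{k+1}\ge1/(4d)$.

The feedback has the same law for all $\theta^*\in\{\mathbf e_1,\dots,\mathbf e_K\}$. Under this law, some offer $j$ is bought at most $\alpha T/(2K^2)$ times in expectation. Take $\theta^*=\mathbf e_j$. The benchmark plays optimally in every probe and buys every offer $j$, earning $T/K$ from offers. The learner earns at most $\alpha T/K^2$ from offers.

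**Part (ii).** Let $B=T/d$, $\delta=(d-\alpha)/d^2$ and $\Delta=(\delta/T)^{1/3}\le1/2$. For each $i\in[d]$, there is a probe $\mathbf e_i$ and an offer $v_i=\mathbf e_i-\mathbf 1/(d+2\Delta)$, each with probability $1/(2d)$. Then $\|v_i\|\le1$ and $\Gamma=I/(4d)$.

Let $\mathbb P_j$ be the law of the interaction under $\theta^{(j)}=\frac12\mathbf 1+\Delta\mathbf e_j$, and let $\mathbb P_0$ be the law under $\frac12\mathbf 1$. Note that $\langle\theta^{(j)},v_i\rangle=\Delta\,\mathbb I(i=j)$.

Let $N_j\le T/2$ count the rewarded purchases of offer $j$. Choose $j$ with $\mathbb E_0N_j\le\alpha T/(2d^2)$. Let $M$ be the $\mathbb P_j$-expected number of probe duels between distinct actions. Only these duels are informative, so $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le M\Delta^2/8$. Pinsker's inequality gives
$$\mathbb E_jN_j\le\frac{\alpha T}{2d^2}+\frac{T\Delta\sqrt M}{8}.$$
Under $\theta^{(j)}$, each informative duel loses at least $1/2$, and the benchmark earns $\Delta T/d$ from offers. The regret is therefore at least
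$$\frac{\Delta T}d-2\Delta\,\mathbb E_jN_j+\frac M2\ \ge\ \delta\Delta T-\frac{\Delta^2T\sqrt M}4+\frac M2\ \ge\ \delta\Delta T-\frac{\Delta^4T^2}{32}=\frac{31}{32}\,\delta^{4/3}T^{2/3}.$$

**Part (iii).** Keep the budget and probes of part (ii). Replace the offers by one context of probability $1/2$, whose two actions are free and have features $\mathbf e_1,\mathbf e_2$. Compare $\theta^{(1)}$ and $\theta^{(2)}$ with $\Delta=1/(2\sqrt T)$. The KL divergence is at most $T(2\Delta)^2/8=1/8$, so the total variation distance is at most $1/4$.

Let $N\le2T$ count the plays of the first action in the new context. The two regrets sum to at least $\Delta(T-\mathbb E_1N)+\Delta\,\mathbb E_2N\ge\Delta T/2=\sqrt T/4$. $\blacksquare$

## 7 Conclusions

Comparisons alone cannot tell a learner when to skip, but a bounded amount of extra budget makes up for this. In the worst case, $k+1$ copies of the budget are necessary and sufficient for sublinear regret, and $d$ copies are necessary and sufficient for $\tilde O(\sqrt T)$ regret. The thresholds and the exponents of $T$ are exact. We do not claim that the polynomial factors in $d$ are optimal. Algorithm 1 computes centroids of convex bodies, and we leave an efficient implementation open.

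# Appendix

## A Proof of Lemma 2

**Lemma 6.** *Let $K$ be compact and convex, with $\bar\theta$ in its relative interior. Let $\mathcal F$ be a vector space of affine functions on $K$, of dimension at most $N$. There is a nonnegative $\mu\in\mathcal F$ with $\mu(\bar\theta)\le N$ such that $f\le f(\bar\theta)\mu$ on $K$ for every nonnegative $f\in\mathcal F$.*

*Proof.* A nonnegative affine function that vanishes at $\bar\theta$ vanishes on $K$. Hence the closed convex set $P=\{f\in\mathcal F:f\ge0,\ f(\bar\theta)=1\}$ has no recession direction and is compact. If it is empty, take $\mu=0$. Otherwise, let $p\le N-1$ be its dimension and $\bar f$ its centroid.

Fix $\theta\in K$, and let $f_0$ maximize $f(\theta)$ over $P$. For $u\in[0,1)$, the set $\{f\in P:f(\theta)\ge uf_0(\theta)\}$ contains $uf_0+(1-u)P$, which has relative volume $(1-u)^p$. Integrating over $u$ gives $\bar f(\theta)\ge f_0(\theta)/(p+1)$. Take $\mu=(p+1)\bar f$. $\square$

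Below we write $\bar\theta=\bar\theta_t$.

### A.1 Part (a)

Let $\Pi$ be the orthogonal projection onto the span of the bottom $j$ eigenvectors of $\Sigma_t$. Apply Lemma 6 to all affine functions on $\Pi\Theta_t$, at the point $\Pi\bar\theta$, with $N=j+1\le\alpha$. Set $\rho=\mu\circ\Pi$ and $s\equiv1$. The constant function shows that $\rho\ge1$. Thus $m=1$, and (C2) holds with $R=D$.

For a feature $\phi=\phi(c,a)$, define
$$f(z)=\langle z,\phi\rangle+\max_{\theta'\in\Theta_t}\langle(I-\Pi)\theta',\phi\rangle.$$
Then $f(\Pi\theta)\ge r_\theta(c,a)\ge0$ on $\Theta_t$, so $r_\theta(c,a)\le\rho(\theta)f(\Pi\bar\theta)$. If $j=d$, then $f(\Pi\bar\theta)=r_{\bar\theta}(c,a)$. Otherwise $\|(I-\Pi)(\theta'-\bar\theta)\|\le D/\sqrt{\Lambda_t}$ on $\Theta_t$, so $f(\Pi\bar\theta)\le r_{\bar\theta}(c,a)+D/\sqrt{\Lambda_t}$. The value $\varepsilon=1$ also satisfies (C1), because $r_\theta\le1\le\rho(\theta)$. $\square$

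### A.2 Part (b)

In this subsection, norms and inner products are those of $\Sigma_t$. Let $\mu$ be given by Lemma 6 for the *linear* functions on $\Theta_t$, so that $\mu(\bar\theta)\le d$ and $r_\theta\le\mu(\theta)r_{\bar\theta}$.

**Case 1: $\|\bar\theta\|\ge2D$.** Take $\rho=\mu$ and $s(\theta)=\langle\theta,\bar\theta\rangle/\|\bar\theta\|^2$. On $\Theta_t$, we have $|s-1|\le D/\|\bar\theta\|\le1/2$. Since $s$ is linear and nonnegative with $s(\bar\theta)=1$, we get $s\le\mu$ and $m=s(\theta)$. The vector $\theta-s(\theta)\bar\theta$ is an orthogonal projection of $\theta-\bar\theta$, so its norm is at most $D\le2Dm$. This proves (C2).

In the remaining cases, $\|\bar\theta\|<2D$, and so $\|\theta\|\le3D$ on $\Theta_t$. We take $s\equiv1$. For (C2), it suffices to show $\|\theta\|\le12dDm$, since then $\|\theta-m\bar\theta\|\le(12d+2)Dm\le13dDm$.

**Case 2: $\|\theta\|\le12dD\,\mu(\theta)$ for all $\theta\in\Theta_t$.** Take $\rho=\mu$. Then $\|\theta\|\le\min\{3D,12dD\mu(\theta)\}\le12dDm$.

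**Case 3: $\|\theta_0\|>12dD\,\mu(\theta_0)$ for some $\theta_0\in\Theta_t$.** We show that the direction $\theta_0$ can be removed at little cost. Let $l(\theta)=\langle\theta,\theta_0\rangle/\|\theta_0\|^2$. For a linear $f$ that is nonnegative on $\Theta_t$, put $f_1=f-f(\theta_0)l$. Then $f_1(\theta_0)=0$, and on $\Theta_t$,
$$|f_1-f|\le f(\bar\theta)\mu(\theta_0)\frac{3D}{\|\theta_0\|}\le\frac{f(\bar\theta)}{4d}.$$
Consequently, $f_2=f_1+f_1(\bar\theta)/(4d-1)$ satisfies
$$f_2\ge f\ge0\ \text{ on }\Theta_t,\qquad f_2(\bar\theta)\le\frac{4d+1}{4d-1}f(\bar\theta).$$

All such $f_2$ lie in a linear image of the space of linear functions that vanish at $\theta_0\ne0$. This image has dimension at most $d-1$. Let $\mu'$ be given by Lemma 6 for it, and take
$$\rho=\frac{4d+1}{4d-1}\,\mu'+\frac12.$$
Then $f\le f(\bar\theta)\rho$, which gives (C1), and $\rho(\bar\theta)\le d-1+\frac{2(d-1)}{4d-1}+\frac12\le d$. Finally, $m\ge1/2$, so $\|\theta\|\le6Dm$. $\square$

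## B Proof of Lemma 3

We drop $c_t$ and the round index. Write $\rho=\rho_t(\theta^*)$, $s=s_t(\theta^*)$, $m=\min\{\rho,s\}$ and $a_0=a_t$. By (C1), $r\le\rho\bar r$.

In a skipped round, $r\le\rho\bar r\le\rho g$, so $Y_t=H_t(\theta^*)$. In an exploratory round, $Y_t\le H_t(\theta^*)+2$. In both, $H_t(\bar\theta)\le\lambda\alpha b$. It remains to treat a regular round.

**Step 1: the cheapest admitted action.** We claim that
$$\max_a\big(r(a)-\rho g(a)\big)_+\le\max_a\big(r(a)-mg(a)\big)+mg(a_0)-q\,r(a_0).\tag{9}$$
The right side is at least $(1-q)r(a_0)\ge0$. If $g(a)<g(a_0)$, the choice of $a_0$ gives $\bar r(a)\le g(a)$, and so $r(a)-\rho g(a)\le0$. If $g(a)\ge g(a_0)$, then
$$r(a)-\rho g(a)\le r(a)-mg(a)+mg(a_0)-\rho g(a_0).$$
Since $\rho g(a_0)=q\rho\bar r(a_0)\ge q\,r(a_0)$, this proves (9).

**Step 2: the duel.** Suppose $m'\ge0$ and $\|\theta-m'\bar\theta\|_\Sigma\le m'R$. We claim that $v=r_\theta-m'g$ satisfies
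$$2v(a)\le v(x)+v(y)+2m'W\qquad\text{for all }a.\tag{10}$$
Let $u=r_{\bar\theta}-g$ and $W(a,a')=R\|\phi^-(a,a')\|_{\Sigma^{-1}}$. Comparing $(x,y)$ with $(a,y)$ and $(x,a)$ in (3) gives
$$2u(a)-u(x)-u(y)\le2W-W(a,x)-W(a,y).$$
Now $v=m'u+r_{\theta-m'\bar\theta}$. By Cauchy–Schwarz, the second summand contributes at most $m'W(a,x)+m'W(a,y)$ to $2v(a)-v(x)-v(y)$. This proves (10).

**Step 3: combining.** By (C2), inequality (10) applies with $(\theta,m')=(\theta^*,m)$. Together with (9), it gives
$$2\max_a\big(r(a)-\rho g(a)\big)_+\le r_t-mh-2q\,r(a_0)+2mW.$$
If $m<s$, then $\|\bar\theta\|_\Sigma\le R$ by (C2). In that case, (10) with $(\theta,m')=(0,1)$ and $a=a_0$ gives $h\le2W$. So $(s-m)(2W-h)\ge0$ always, and we may replace $m$ by $s$ in the last display. Since $s\le2$, the first claim follows.

For the second claim, use $q\,r_{\bar\theta}(a_0)=g(a_0)-q\varepsilon$ and $s_t(\bar\theta)=1$:
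$$H_t(\bar\theta)\le\lambda\alpha b-2g(a_0)+2q\varepsilon-h=\lambda(\alpha b-U)+2q\varepsilon.\qquad\square$$

## C Proof of Lemma 4

We use the volume argument for continuous exponential weights (Blum and Kalai, 1999). Let $K_i=\theta^*+T^{-i}(\Theta-\theta^*)$ for $i=1,2$. Every $\theta\in\Theta$ has $\|\theta-\theta^*\|_{\Sigma_u}^2\le4T$. Thus $K_1$ lies within $\Sigma_u$-distance $2\le\beta$ of $\theta^*$. On $\mathcal E_t$, it follows that $K_2\subseteq K_1\subseteq\Theta_t$. In particular, $\Theta_t$ has positive volume.

Fix $u\le t$. In a regular round, comparing $(x_u,y_u)$ with $(a_u,a_u)$ in (3) gives $h_u\le2+W_u\le3$. Hence $H_u\ge-8$ on $\Theta_u$ in every round. The cap in (4) gives $\lambda_u\alpha b\le2$, so $H_u(\bar\theta_u)\le4$ by Lemma 3.

Under $P_u$, the variable $X=H_u(\theta)+8$ is nonnegative and has mean $\bar x\le12$. It is log-concave, being an affine image of a log-concave vector. Lemma 9 gives $\mathbb E e^{\eta X}\le1/(1-\eta\bar x)$. Put $\ell_u=H_u-H_u(\bar\theta_u)$, so that $\ell_u\ge-12$ on $\Theta_u$. Since $\eta\bar x\le1/2$,
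$$\log\mathbb E_{P_u}e^{\eta\ell_u}\le-\log(1-\eta\bar x)-\eta\bar x\le\eta^2\bar x^2\le\frac1{4T}.$$
The sets $\Theta_u$ decrease, so induction gives
$$\int_{\Theta_t}\exp\Big(\eta\sum_{u\le t}\ell_u\Big)\le e^{1/4}\,\mathrm{vol}(\Theta).$$

Let $S=\sum_{u\le t}\ell_u(\theta^*)$. Each point of $K_2$ has the form $(1-1/T)\theta^*+\theta'/T$ with $\theta'\in K_1$. Hence $\sum_{u\le t}\ell_u\ge(1-1/T)S-12$ on $K_2$. Since $\mathrm{vol}(K_2)\ge T^{-2d}\mathrm{vol}(\Theta)$,
$$\eta\big((1-1/T)S-12\big)\le\tfrac14+2d\log T.\qquad\square$$

## D Proof of Lemma 5

Fix $\lambda^\circ\in\{0,Z/\alpha\}$. Then $V\lambda^\circ\le\nu^*\sqrt T\le2\sqrt T$, so the clipping in (4) cannot increase the Lyapunov function $(Q_t-V\lambda^\circ)^2/(2V)$. Summing its drift gives, on every sample path and for both values of $\lambda^\circ$,
$$\sum_{t\le\tau'}\lambda_t(\alpha b-U_t)\le\lambda^\circ\sum_{t\le\tau'}(\alpha b-U_t)+\frac{Z\sqrt T}\alpha+\frac1{2V}\sum_{t\le\tau'}(U_t-\alpha b)^2.\tag{11}$$

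Let $N^*$ be the largest absolute partial sum of the cost noises. Doob's inequality gives $\mathbb EN^*\le3\sqrt T$. The budget is not exceeded before $\tau$, and $\tilde w_t\le w$ up to $\tau'$, so $\sum_{t\le\tau'}U_t\le\alpha B+N^*+2$. Also, $(U_t-\alpha b)^2\le2U_t+\alpha^2b^2$. Using $V=\alpha B/\sqrt T\ge1$ and $\alpha b\le2(d+1)$, the last term of (11) has expectation $O(d\sqrt T)$.

On $\mathcal E_T\cap\{\tau<T\}$, we have $\tau'=\tau$, and we choose $\lambda^\circ=Z/\alpha$. On this event, $w-\tilde w_t\le\min\{1,2\beta\|\psi\|_{\Psi_t^{-1}}\}$. Apply Lemma 8 separately to the first and second actions of the duels, noting that $\Psi_t$ dominates both Gram matrices. It shows that these errors sum to $O(G)$. The exploratory rounds have total mean cost $O(G)$. Since the observed cost exceeds $\alpha B$ at $\tau$,
$$\sum_{t\le\tau}U_t\ge\alpha B-N^*-O(G).$$
As $\lambda^\circ\alpha b=\nu^*$, the first term on the right of (11) is at most $-\nu^*(T-\tau)+(Z/\alpha)(N^*+O(G))$.

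Outside this event, choose $\lambda^\circ=0$. Either $\tau'=T$, or $\mathcal E_T$ fails. By Lemma 1, the latter case contributes at most $2$ to $\nu^*\mathbb E[T-\tau']$. Taking expectations proves the lemma. $\square$

## E Supporting Lemmas

**Lemma 7** (Russo and Van Roy, 2013, Proposition 2). *Consider least squares over a class of $[0,1]$-valued functions containing the regression function, with adaptive design and conditionally 1-subGaussian noise. Let $N_u$ be the sup-norm $u$-covering number of the class. With probability at least $1-2\delta$, for all $i$, the fit to the first $i-1$ observations has total squared distance from the regression function at those design points of at most*
$$8\log(N_u/\delta)+2ui\big(8+\sqrt{8\log(4i^2/\delta)}\big).$$

**Proving Lemma 1:** Apply Lemma 7 to the labels and to the costs, with $u=1/T$, $\delta=1/(4T)$ and $N_u\le(1+2dT)^d$. Both squared distances are $O(dL)$. All reward differences under $\Theta$ lie in $[-1,1]$, where $\dot\sigma\ge1/6$, so removing $\sigma$ costs a factor of at most $36$. The regularizer $d^{-2}I$ adds at most $4$. $\square$

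**Lemma 8** (Abbasi-Yadkori et al., 2011, Lemma 11). *If $\|v_t\|\le2$ and $A_t=d^{-2}I+\sum_{u<t}v_uv_u^\top$, then $\sum_{t\le T}\min\{1,\|v_t\|^2_{A_t^{-1}}\}\le2d\log(1+4dT)$.*

**Lemma 9** (Lovász and Vempala, 2007, Lemma 5.3). *If $X\ge0$ is log-concave, then the sequence $\mathbb EX^i/i!$ is log-concave. In particular, $\mathbb EX^i\le i!\,(\mathbb EX)^i$ for all integers $i\ge0$.*

**Lemma 10** (Tropp, 2012, Theorem 1.1). *Let $X_1,\dots,X_n$ be independent positive semidefinite matrices of dimension at most $d$, with $\|X_i\|\le4$ and $\mathbb EX_i\succeq\gamma I$. Then $\mathbb P\big(\lambda_{\min}(\sum_iX_i)\le n\gamma/2\big)\le de^{-n\gamma/32}$.*
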